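# Deinterleaving Independent Markov Chains on a Shared Alphabet from an Arbitrary Shuffle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$ independent Markov chains with unknown transition matrices on a common alphabet of size $n$. Their trajectories are merged into one unlabeled stream, and the task is to decide which chain emitted each symbol. Existing guarantees for this task assume disjoint alphabets and a switch that is independent of the chains. We remove both assumptions. Suppose that $k$ is polynomial in $n$, that the chains mix rapidly and are nondegenerate, and that the information density between consecutive symbols of a chain exceeds $(1+\epsilon)\log k$ with high probability. We show that a polynomial-time algorithm, based on one convex program, then labels all but a vanishing fraction of a stream of length $n^{O(1/\epsilon)}$ and learns the chains. The guarantee holds for all shuffles simultaneously, including those chosen after seeing the trajectories. Conversely, for chains with a common stationary distribution and mutual information below $(1-\epsilon)\log k$, vanishing error is impossible even with known chains and a random switch. For $n^\gamma$ random walks on random $n^\beta$-regular digraphs, this gives the sharp threshold $\beta+\gamma=1$.

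## I. Introduction

Beginning with the work of Batu, Guha, and Kannan [1], a line of research in learning theory and information theory has asked how to split a stream of symbols into the independent sources that produced it. This problem is known as *deinterleaving*. It arises when the logs of concurrent processes are merged, when several activities trigger the same sensors, and when a receiver records pulses from many radars [2]–[6].

The available theory rests on two assumptions, which are singled out by Seroussi, Szpankowski, and Weinberger [2]: i) the sources use disjoint alphabets, and ii) the switch that selects the next source is independent of the sources. Under the first assumption, finding the substreams amounts to finding a partition of the alphabet. The authors of [2, Section I] point to the identification of the substreams without disjointness as a harder problem, and they leave it open.

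Several obstacles appear once the two assumptions are dropped. A single symbol may carry no information about its source, so the labels must be inferred from context. The natural hidden Markov model has $n^k$ states, so exact inference is expensive even when the chains are known. Moreover, a switch that looks at the data can create dependencies between symbols of different chains, and a learner may mistake these for transitions. In this work, we show that the substreams can nevertheless be recovered in polynomial time, down to the information threshold that already applies to known chains and a random switch.

### A. Related Work

For disjoint alphabets, [1] recovers first-order chains by testing relations among the frequencies of short words. The work [2] proves strong consistency of a penalized likelihood estimator when the sources and the switch have finite memory, and [6] treats renewal processes. For overlapping alphabets, [1] infers the transition matrices of two chains under a technical condition, but this does not label the stream. Inference procedures for interleaved Markov and hidden Markov models are developed in [3]–[5]. To our knowledge, no earlier result guarantees recovery of the substreams of many unknown chains on a shared alphabet, even for a memoryless switch.

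A separate literature studies mixtures of Markov chains in which each observed trajectory comes from a single chain [7]–[9]. There, the grouping of symbols into trajectories is given, whereas here it is the main unknown. Our problem is also related to the recovery of planted Hamiltonian cycles and matchings [10], [11]. In those models, the weights are independent given the planted structure, and their distributions are known.

Several of our tools have earlier sources. Our objective is a variational free energy [12], maximized over all distributions on short words. It resembles the objectives of convex exemplar clustering [13] and minimum-entropy set cover [14]. Its analysis combines the Kraft-inequality argument for minimum description length estimators [15] with the device of counting disjoint families to control an upper tail [16]. In the last step, we compare random-walk distributions, as in [17], and cluster them with a two-radius greedy rule of the kind used in [18].

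### B. Contributions

Our results are as follows.

- We give an algorithm that recovers the substreams and the transition matrices of $k$ unknown chains on a shared alphabet. With high probability over the trajectories, it succeeds for *every* shuffle. No independence, stationarity, causality, or fairness is required of the switch (Theorem 2).
- The algorithm runs in polynomial time when the information density of a typical transition exceeds $(1+\epsilon)\log k$. We show that the constant in front of $\log k$ cannot be lowered below one (Proposition 1).
- We verify our assumptions for random regular digraphs of polynomial degree and for shift registers of bounded degree. In both cases, with out-degree $d$, the threshold is $kd=n^{1\pm o(1)}$ (Theorems 5 and 6).

The main step limits what the switch can do. A union bound over all shuffles costs $\log k$ nats per symbol, which is of the same order as the information that we wish to use. We instead cut the stream into blocks and bound our objective by a quantity that ignores how the chains are merged inside a block. This quantity depends on the switch only through the number of symbols that each chain contributes to each block, and these numbers cost $o(1)$ nats per symbol.

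### C. Organization

Section II states the model. Section III proves the lower bound and introduces a convex formulation, and Section IV presents the algorithm. Section V proves the general guarantee, and Section VI applies it to two families of chains. Section VII concludes. The remaining proofs are in Appendix I.

## II. Problem Formulation

Let $n,k\ge2$, and let $P_1,\dots,P_k$ be transition matrices on $[n]=\{1,\dots,n\}$ with stationary distributions $\pi_1,\dots,\pi_k$. Let $(X^\ell_r)_{r\in\mathbb Z}$, $\ell\in[k]$, be independent stationary trajectories of these chains. Only positive indices are emitted. We call a pair $(\ell,r)$ a *site*. Logarithms are natural unless a base is shown.

**Definition 1.** A *schedule* is any sequence $\sigma\in[k]^T$. It assigns to position $t\in[T]$ the site $(\sigma_t,r_t)$, where $r_t=|\{s\le t:\sigma_s=\sigma_t\}|$, and it produces the *stream* $x_t=X^{\sigma_t}_{r_t}$. The error of a labeling $\hat\sigma\in[k]^T$ is
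$$\mathrm{err}(\hat\sigma,\sigma)=\min_{\psi}\frac1T\,|\{t:\psi(\hat\sigma_t)\ne\sigma_t\}|,$$
where $\psi$ ranges over the permutations of $[k]$.

We write $T_\ell=|\{t:\sigma_t=\ell\}|$ and $\alpha_\ell=T_\ell/T$. The learner observes only the stream. The schedule may be any function of the matrices and of the entire trajectories.

**Assumption 1.** There is an integer $\tau\ge1$ such that $\|P_\ell^\tau(a,\cdot)-\pi_\ell\|_1\le\frac12$ for all $\ell$ and $a$.

By the standard submultiplicativity bound [19, Chapter 4], this gives
$$\tfrac12\|P_\ell^s(a,\cdot)-\pi_\ell\|_1\le2^{-\lfloor s/\tau\rfloor}\qquad\text{for all }s\ge0.\tag{1}$$

**Assumption 2.** There are $B\ge2$, $\eta\ge0$, and a map $\Gamma:[n]^2\to[k]\times\mathbb N$ with the following property. For each $\ell$, put $p_j=P_\ell^j(X^\ell_{-j},X^\ell_0)$. With probability at least $1-\eta$, all of the following hold:

- (a) $p_1\ge Bk\,\pi_\ell(X^\ell_0)$;
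- (b) $p_j\le p_1/2$ for every $j\ge2$;
- (c) $\Gamma(X^\ell_{-j},X^\ell_0)=(\ell,j)$ for every $j\ge1$ with $p_j>p_1/B$.

Condition (a) says that the information density of a typical transition exceeds $\log k$ by the margin $\log B$. The other two are nondegeneracy conditions. By (b), a symbol is predicted best by its immediate predecessor. By (c), a pair of symbols that is nearly as predictive as a true transition determines its chain and its lag. This excludes, for instance, identical chains.

The learner is given $k$, $B$, and $\tau$, but not $\Gamma$. All chains may have the uniform stationary distribution, in which case the frequency of a symbol is the same under every source.

## III. A Convex Formulation and Preliminaries

We first show that about $\log k$ nats of information per transition are needed, even in the easiest version of the problem.

**Proposition 1.** *Suppose that $\pi_1=\dots=\pi_k=\pi$, and let $\bar I=\frac1k\sum_\ell I(X^\ell_0;X^\ell_1)$. Let $\sigma$ be uniform on $[k]^T$ and independent of the trajectories. Then every estimator, even one that knows the chains, satisfies*
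$$\mathbb E\,\mathrm{err}(\hat\sigma,\sigma)\ge1-\frac{\bar I+\log2}{\log k}-\frac kT.$$

*Proof.* We may assume that the estimator is deterministic. Each $x_t$ has law $\pi$, so $H(x)\le TH(\pi)$. Given $\sigma$, the stream consists of independent stationary trajectories of lengths $T_\ell$. Hence
$$H(x\mid\sigma)\ge\sum_\ell\mathbb E[T_\ell]\big(H(\pi)-I(X_0^\ell;X_1^\ell)\big)=T(H(\pi)-\bar I).$$
It follows that $H(\sigma\mid x)\ge T(\log k-\bar I)$. On the other hand, reveal the optimal permutation $\psi$ and apply Fano's inequality to each coordinate. This gives
$$H(\sigma\mid x)\le k\log k+T\log2+T\log k\cdot\mathbb E\,\mathrm{err}(\hat\sigma,\sigma).$$
Comparing the two bounds proves the claim. ∎

To approach this limit, we search for short pieces of the trajectories. Set
$$m=1+\Big\lceil\frac{8\log(kB)}{\log B}\Big\rceil,\qquad W=k\lceil\sqrt B\rceil,\qquad\delta=\frac{4mk}{W}.\tag{2}$$
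Note that $m\ge10$, and that $m\le10+8/\epsilon$ if $B\ge k^\epsilon$. We cut $[T]$ into consecutive *blocks* of length $W$, the last of which may be shorter.

**Definition 2.** A *tuple* is a sequence $o=(t_1<\dots<t_m)$ of positions in one block. Its *word* is $x_o=(x_{t_1},\dots,x_{t_m})$. A tuple is a *window* if its sites are $m$ consecutive sites of one chain.

The learner knows the tuples but does not know which are windows. Let $\mathcal Z$ be the polytope of probability distributions $z$ on tuples such that
$$\sum_{o:\,t_i=t}z(o)\le\frac{1+\delta}{T}\qquad\text{for all }i\in[m],\ t\in[T].\tag{3}$$
Each $z$ induces a distribution $q_z(u)=\sum_{o:\,x_o=u}z(o)$ on words. We maximize over $\mathcal Z$ the function
$$\Psi(z)=\sum_oz(o)\log\frac{q_z(x_o)}{z(o)},\tag{4}$$
which is the conditional entropy of a random tuple given its word.

Intuitively, $\Psi$ rewards words that recur often. Jumping to another chain inside a tuple offers up to $W$ additional choices, but it makes the word about $Bk$ times rarer. Since $W\ll Bk$, such jumps should not pay. The constraints (3) prevent $z$ from concentrating on a small part of the stream that the switch has manipulated.

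**Lemma 1.** *The function $\Psi$ is concave. If $\delta\le1$ and $W\le T$, then the number $T'$ of windows is at least $(1-\delta/2)T$, and the uniform distribution $z^*$ on windows belongs to $\mathcal Z$. Moreover, for every $z\in\mathcal Z$, $i\in[m]$, and $F:[T]\to\mathbb R$ with average $\bar F$,*
$$\Big|\sum_oz(o)F(t_i)-\bar F\Big|\le2\delta\max_t|F(t)|.\tag{5}$$

## IV. A Deinterleaving Algorithm

The algorithm first solves the convex program to find most of the windows. It then runs a random walk on pairs of symbols. A walk started at a transition of chain $\ell$ will approach the occupation measure $\rho_\ell(a,b)=\pi_\ell(a)P_\ell(a,b)$, and this measure identifies the chain.

**Algorithm 1.** *Input:* the stream $x$ and the parameters $k,B,\tau$.

1. Find $\hat z\in\mathcal Z$ with $\Psi(\hat z)\ge\max_{\mathcal Z}\Psi-1/B$. If $\mathcal Z$ is empty, return an arbitrary answer.
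2. For each $t$, let $o_t$ be a tuple of largest $\hat z$-mass among those starting at $t$, or any tuple if none starts there. Let $a_t,b_t,c_t$ be the first three letters of its word.
3. Define a transition matrix on $[n]^2$ by
$$\hat K\big((a,b),(b,c)\big)=\frac{|\{t:(a_t,b_t,c_t)=(a,b,c)\}|}{|\{t:(a_t,b_t)=(a,b)\}|},$$
with all other entries zero. Rows with zero denominator are arbitrary distributions. Put $J=6\tau+1$ and $y_t=\hat K^J((a_t,b_t),\cdot)$.
4. For $h=1,\dots,k$, while unlabeled positions remain, choose an unlabeled $t$ that maximizes the number of unlabeled $t'$ with $\|y_t-y_{t'}\|_1\le\frac14$. Give label $h$ to all unlabeled $t'$ with $\|y_t-y_{t'}\|_1\le\frac12$. After round $k$, label the rest arbitrarily.
5. Return the labeling $\hat\sigma$. For each $h$, also return the empirical conditional law $\hat P_h$ of $b_t$ given $a_t$ among the positions labeled $h$.

Step 1 maximizes a concave function over an explicit rational polytope with at most $TW^{m-1}$ variables. It can therefore be carried out by the ellipsoid method [20]. The total running time is polynomial in $T$, $n$, $\tau$, and $W^m$.

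## V. Recovery Results for General Chains

We now state the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $T\ge n^{m+1}$, and put*
$$\kappa=\tau(\log T)^2\big(\eta+B^{-1/4}\big).$$
*There is a constant $C$, depending only on $m$, such that the following holds with probability at least $1-1/T$ over the trajectories. For every schedule $\sigma\in[k]^T$, the output of Algorithm 1 satisfies*
$$\mathrm{err}(\hat\sigma,\sigma)\le C\tau\kappa$$
*and, after a permutation of the labels,*
$$\sum_\ell\alpha_\ell\sum_a\pi_\ell(a)\|\hat P_\ell(a,\cdot)-P_\ell(a,\cdot)\|_1\le C\tau\kappa.$$

For example, suppose that $k=n^{\Omega(1)}$, $B=k^\epsilon$, $\eta=n^{-\Omega(1)}$, and $\tau=n^{o(1)}$. Then a stream of length $n^{O(1/\epsilon)}$ is labeled with error $n^{-\Omega(1)}$.

Throughout the proof, $C$ denotes a constant that depends only on $m$ and may change from line to line. Put
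$$L=\tau\lceil2\log_2T\rceil,\qquad\xi=B^{-1/4},\qquad\tilde\pi_\ell(a)=\pi_\ell(a)+T^{-2}.$$
By (1), we have $P_\ell^s(a,b)\le\tilde\pi_\ell(b)$ for all $s\ge L$.

Both errors in Theorem 2 are at most $2$. We may therefore assume that $\tau\kappa$ is below a small constant depending on $m$. Then $\eta\le\frac18$, $L\le\sqrt B$, and $B$ exceeds any prescribed function of $m$. In particular, $\delta\le1$.

By condition (a), the event $\pi_\ell(X_0^\ell)\le1/(Bk)$ has probability at least $\frac12$. Its probability is also at most $n/(Bk)$, so $Bk\le2n$. Since $T\ge n^{m+1}\ge n^{11}$, we obtain
$$B\le n,\qquad W\le n,\qquad n^m\le T/B,\qquad kn^3B\le T^{0.45}.\tag{6}$$
Thus the running time is polynomial in $T$ whenever the theorem is not vacuous. These conventions remain in force for the rest of the section.

Call a site $(\ell,r)$ *regular* if $\pi_\ell(X^\ell_r)\ge1/T$ and conditions (a)–(c) hold at that site for all lags $j\le L$. A fixed site is irregular with probability at most $\eta+n/T$.

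**Lemma 2.** *Let $D=LT^{0.55}$, so that $kn^3D/T\le L/B$. With probability at least $1-1/(2T)$, the following hold for all $\ell\in[k]$ and $s\in[T]$.*

- *(i) $\pi_\ell(X^\ell_s)\ge T^{-6}$, and $P_\ell^j(X^\ell_{s-j},X^\ell_s)\ge T^{-6}$ for all $j\in[L]$.*
- *(ii) At most $s(\eta+n/T)+D$ of the sites $(\ell,1),\dots,(\ell,s)$ are irregular.*
- *(iii) For all $a,b,c$, the number of $r\in[s]$ with $(X^\ell_r,X^\ell_{r+1},X^\ell_{r+2})=(a,b,c)$ differs from $s\rho_\ell(a,b)P_\ell(b,c)$ by at most $D$.*

### A. A Bound on the Objective That Holds for All Schedules

The *alignment* of a schedule is the array that records how many symbols each chain contributes to each block. It determines the numbers $T_\ell$ and the set of sites in each block. The number of alignments is at most
$$(W+1)^{k\lceil T/W\rceil}\le\exp\big(2T\log T/\sqrt B\big).\tag{7}$$

Fix an alignment. A *site tuple* is a sequence $o=((\ell_1,r_1),\dots,(\ell_m,r_m))$ of distinct sites from one block in which sites of the same chain appear in increasing order. We write $X_o$ for its word. Under any schedule with this alignment, distinct tuples give distinct site tuples, and we identify a tuple with its site tuple.

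Suppose that some $i'<i$ has $\ell_{i'}=\ell_i$ and $r_i-r_{i'}\le L$. We then call the largest such $i'$ the *parent* $i^-$ of $i$, and we call $j_i=r_i-r_{i^-}$ its *lag*. An index without a parent is a *root*. For a word $u\in[n]^m$, define
$$p_o(u)=\prod_{i\text{ root}}\tilde\pi_{\ell_i}(u_i)\prod_{i\text{ not a root}}P_{\ell_i}^{j_i}(u_{i^-},u_i).$$

A non-root $i$ is *recognized* in $u$ if $\Gamma(u_{i^-},u_i)=(\ell_i,j_i)$. We use three more quantities:

- $F(o)$ is the number of roots other than the index $1$;
- $N(o,u)$ is the number of unrecognized non-roots;
- $T(o,u)$ is the minimum of $T_{\ell_i}$ over recognized $i$, or $T$ if no index is recognized.

Finally, define the weight
$$w(o,u)=\frac1{T(o,u)}\Big(\frac\xi W\Big)^{F(o)}\Big(\frac\xi L\Big)^{N(o,u)}.$$
Both $p_o$ and $w$ depend on the schedule only through its alignment.

**Lemma 3.** *For every alignment and every word $u$, we have $\sum_ow(o,u)\le1+C\xi$, where the sum is over all site tuples.*

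*Proof.* Group the site tuples by their *shape*, which consists of the roots, the parent map, and the set of indices recognized in $u$. There are at most $(2m+1)^m$ shapes.

Fix a shape. The map $\Gamma$ and the word $u$ determine the chain and the lag of every recognized index. Hence they determine $T(o,u)$. Let $i^*$ be the first recognized index attaining this minimum, or let $i^*=1$ if no index is recognized.

The site at $i^*$ can be chosen in at most $T(o,u)$ ways, and it determines the block. The parent map splits $[m]$ into $F+1$ paths. For each of the $F$ paths that avoid $i^*$, the site of its root can be chosen in at most $W$ ways. Each of the $N$ unknown lags can be chosen in at most $L$ ways. These choices determine $o$, so the shape contributes at most $\xi^{F+N}$ to the sum.

If $F=0$, then all sites lie on one chain and $i^-=i-1$ for every $i\ge2$. Hence at most one occurring shape has $F=N=0$, and every other shape contributes at most $\xi$. ∎

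**Theorem 3.** *With probability at least $1-1/T$, the conclusions of Lemma 2 hold and, for every schedule and every $z\in\mathcal Z$,*
$$\Psi(z)\le\sum_oz(o)\log\frac{p_o(x_o)}{w(o,x_o)}+C\kappa.\tag{8}$$

*Proof.* Let $\mathcal Q$ be the set of functions $q:[n]^m\to\{1/T,2/T,\dots,1\}$ with $\sum_uq(u)\le1+n^m/T$. Then $|\mathcal Q|\le T^{n^m}$. By rounding up, every distribution on words is bounded pointwise by a member of $\mathcal Q$.

Fix an alignment and a function $q\in\mathcal Q$, and put
$$\phi(o)=\frac{q(X_o)\,w(o,X_o)}{p_o(X_o)}.$$
Call two site tuples *far* if $|r-r'|>L$ whenever one contains $(\ell,r)$ and the other contains $(\ell,r')$. Let $R=\lfloor\xi T/L\rfloor\ge\xi T/(2L)$, and define
$$\Phi=\sum_{(o_1,\dots,o_R)\text{ pairwise far}}\ \prod_{h=1}^R\phi(o_h).$$
We bound $\Phi$ from above by a first-moment argument, and from below in terms of $z$.

For pairwise far site tuples and any words $u^1,\dots,u^R$, we claim that
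$$\mathbb P\big(X_{o_h}=u^h\text{ for all }h\big)\le\prod_hp_{o_h}(u^h).\tag{9}$$
By independence, the left side factors over the chains. For one chain, list all the sites involved in increasing order and apply the Markov property. A non-root is immediately preceded in this list by its parent, because the tuples are far. It therefore contributes exactly its factor in $p_{o_h}$. A root either comes first in the list or lies more than $L$ steps after the previous site. It therefore contributes at most its factor $\tilde\pi_\ell$. This proves (9).

By (9), Lemma 3, and (6),
$$\mathbb E\,\Phi\le\Big(\sum_uq(u)\sum_ow(o,u)\Big)^R\le e^{C\xi R}.$$
Apply Markov's inequality, and take a union bound using (7). With probability at least $1-1/(2T)$, for every alignment and every $q\in\mathcal Q$,
$$\log\Phi\le C\xi R+\frac{2T\log T}{\sqrt B}+n^m\log T+\log(2T)\le CR\,\xi L\log T\le C\kappa R.\tag{10}$$
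From now on, assume (10) and the conclusions of Lemma 2. The rest of the argument is deterministic.

Fix a schedule and $z\in\mathcal Z$, and choose $q\in\mathcal Q$ with $q\ge q_z$. For a distribution $y$ on site tuples, put
$$G(y)=\sum_oy(o)\log\frac{\phi(o)}{y(o)}.$$
Since $q\ge q_z$, inequality (8) will follow from $G(z)\le C\kappa$.

There are at most $T^m$ site tuples, and $\phi\le T^{6m}$ by Lemma 2(i). Jensen's inequality therefore gives
$$G(y)\le\log\sum_{o\in\operatorname{supp}y}\phi(o)\le7m\log T.\tag{11}$$
Let $\bar s=6m^2\xi\le\frac12$, let $H_2$ be the binary entropy function, and put
$$G_0=G(z)-7m\bar s\log T-H_2(\bar s).$$
The subtracted terms total at most $C\kappa$. It thus suffices to prove $G_0\le C\kappa$, and we may assume that $G_0>0$.

Take any collection of fewer than $R$ site tuples. At most $Rm(2L+1)$ sites lie within $L$ steps of one of their sites. By (3), a given site belongs to a tuple drawn from $z$ with probability at most $2m/T$. Hence the tuples that fail to be far from some member of the collection have $z$-mass $s\le6m^2RL/T\le\bar s$.

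Write $z=(1-s)z'+sz''$, where $z'$ is $z$ conditioned on being far from every member. The two parts have disjoint supports, so
$$G(z)=(1-s)G(z')+sG(z'')+H_2(s).$$
By (11), we get $(1-s)G(z')\ge G_0>0$, and hence $G(z')\ge G_0$. Using (11) again, the sum of $\phi(o)$ over all $o$ that are far from every member is at least $e^{G_0}$.

This holds for every collection of fewer than $R$ site tuples. Summing successively over $o_R,o_{R-1},\dots,o_1$ gives $\Phi\ge e^{RG_0}$. Now (10) yields $G_0\le C\kappa$. ∎

### B. Recovery of the Windows

We next compare the upper bound (8) with the value attained by the windows.

**Theorem 4.** *On the event of Theorem 3, for every schedule, $\hat z$ gives mass at most $C\kappa$ to tuples that are not windows. Moreover, $o_t$ is a window starting at $t$ for all but $C\kappa T$ positions $t$.*

*Proof.* For a position $t$ with site $(\ell,r)$, define
$$f(t)=\log\pi_\ell(X^\ell_r),\qquad g(t)=\log P_\ell(X^\ell_{r-1},X^\ell_r),\qquad v(t)=\log T_\ell.$$
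By Lemma 2(i), these functions are bounded in absolute value by $6\log T$. Let $V=\bar f+(m-1)\bar g+\bar v$, where bars denote averages over $[T]$.

We first bound the optimum from below. Draw $O$ from $z^*$, and let $U$ be its word and $\Lambda$ its chain. Then
$$\Psi(z^*)=H(O\mid U)\ge H(O\mid U,\Lambda)=H(O\mid\Lambda)-H(U\mid\Lambda).$$
Let $T'_\ell$ be the number of windows of chain $\ell$. The log-sum inequality gives
$$H(O\mid\Lambda)=\sum_\ell\frac{T'_\ell}{T'}\log T'_\ell\ge\mathbb E\,v(t_1)+\log\frac{T'}T\ge\mathbb E\,v(t_1)-\delta.$$
Entropy is at most the cross-entropy against the stationary law of $m$ consecutive symbols. Hence
$$-H(U\mid\Lambda)\ge\mathbb E\Big[f(t_1)+\sum_{i\ge2}g(t_i)\Big].$$
Combining these bounds with (5), we obtain
$$\Psi(\hat z)\ge\Psi(z^*)-1/B\ge V-C\kappa.\tag{12}$$

For the upper bound, call a position *good* if its site is regular and its chain has $T_\ell\ge T/(kB)$. By Lemma 2(ii), the fraction of positions that are not good is at most
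$$\eta+\frac nT+\frac{kD}T+\frac1B\le\frac{C\kappa}{\log T}.\tag{13}$$
Put
$$S(o)=f(t_1)+\sum_{i=2}^m\Big(g(t_i)+\frac{v(t_i)}{m-1}\Big).$$
We claim that every tuple consisting of good positions satisfies
$$\log\frac{p_o(x_o)}{w(o,x_o)}\le S(o)+\frac1T-\log2\cdot\mathbb I_{\{o\text{ is not a window}\}}.\tag{14}$$

To prove this, divide the term $\log T(o,x_o)$ equally among the indices $2,\dots,m$. If $i$ is recognized, then $\log T(o,x_o)\le v(t_i)$. Otherwise,
$$\log T(o,x_o)\le\log T\le v(t_i)+\log(kB),$$
and $\log(kB)/(m-1)\le\frac18\log B$ by (2).

The index $1$ contributes at most $f(t_1)+1/T$ to the left side of (14), because $\tilde\pi_\ell\le(1+1/T)\pi_\ell$ at a regular site. The following table bounds the contribution of an index $i\ge2$ minus $g(t_i)+v(t_i)/(m-1)$.

| Kind of index | Upper bound | Condition used |
|---|---|---|
| recognized, lag $1$ | $0$ | none |
| recognized, lag at least $2$ | $-\log2$ | (b) |
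| unrecognized non-root | $\log\frac{L}{\xi B}+\frac18\log B$ | (c) |
| root | $\log\frac{2W}{\xi Bk}+\frac18\log B$ | (a) |

Since $L\le\sqrt B$ and $W\le2k\sqrt B$, the last two entries are at most $\log(4B^{-1/8})\le-\log2$. If every index $i\ge2$ is of the first kind, then $o$ is a window. This proves (14).

For an arbitrary tuple, $\log(p_o(x_o)/w(o,x_o))-S(o)\le C\log T$. By (3) and (13), the tuples containing a position that is not good have $\hat z$-mass at most $C\kappa/\log T$. Also, (5) gives $\sum_o\hat z(o)S(o)\le V+C\kappa$. Substituting these bounds and (14) into (8), we get
$$\Psi(\hat z)\le V+C\kappa-\log2\cdot\hat z(\text{non-windows}).$$
Together with (12), this proves the first assertion.

At most one window starts at each position, and its mass is at most $(1+\delta)/T$. If $o_t$ is not a window starting at $t$, then any window starting at $t$ has mass at most $(1+\delta)/(2T)$, because $o_t$ is at least as heavy. If there are $M$ such positions, then
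$$1-C\kappa\le\frac{1+\delta}{T}\Big(T-\frac M2\Big).$$
Hence $M\le C\kappa T$. ∎

### C. Recovery of the Labels

*Proof of Theorem 2.* Work on the event of Theorem 3, and fix any schedule. Let $\hat\nu$ be the empirical law of $(\sigma_t,a_t,b_t,c_t)$ over $t\in[T]$, and let $\nu(\ell,a,b,c)=\alpha_\ell\rho_\ell(a,b)P_\ell(b,c)$. Theorem 4 and Lemma 2(iii), applied with $s=T_\ell$, give
$$\|\hat\nu-\nu\|_1\le C\kappa.\tag{15}$$

Define $K_\ell((a,b),(b,c))=P_\ell(b,c)$. This is a transition matrix on pairs, with stationary law $\rho_\ell$. The sets $E_\ell=\Gamma^{-1}(\ell,1)$ are disjoint, and condition (c) with $j=1$ gives $\rho_\ell(E_\ell)\ge1-\eta$. In particular,
$$\|\rho_\ell-\rho_{\ell'}\|_1\ge2(1-2\eta)>\tfrac54\qquad\text{for }\ell\ne\ell'.\tag{16}$$

Consider the measure
$$\mu(e,e')=\sum_\ell\alpha_\ell\rho_\ell(e)K_\ell(e,e')\,\mathbb I_{\{e\in E_\ell\}}.$$
Its conditional kernel on $E_\ell$ is $K_\ell$. By (15), it is within $\eta+C\kappa$ in $\ell_1$ of the empirical law of $((a_t,b_t),(b_t,c_t))$, whose conditional kernel is $\hat K$. Apply Lemma 4 of Appendix I, and add at most $2\eta$ for the terms with $e\notin E_\ell$. This gives
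$$\sum_\ell\alpha_\ell\sum_e\rho_\ell(e)\|K_\ell(e,\cdot)-\hat K(e,\cdot)\|_1\le C\kappa.$$

We have $K_\ell^J-\hat K^J=\sum_{i=0}^{J-1}K_\ell^i(K_\ell-\hat K)\hat K^{J-1-i}$ and $\rho_\ell K_\ell=\rho_\ell$. Since stochastic matrices do not increase the $\ell_1$ norm of a row vector,
$$\sum_\ell\alpha_\ell\sum_e\rho_\ell(e)\|K_\ell^J(e,\cdot)-\hat K^J(e,\cdot)\|_1\le CJ\kappa.\tag{17}$$
Moreover, (1) and $J=6\tau+1$ give $\|K_\ell^J(e,\cdot)-\rho_\ell\|_1\le\frac1{32}$ for every $e$.

Apply Markov's inequality to (17), and use (15) to pass from $\nu$ to $\hat\nu$. We conclude that $\|y_t-\rho_{\sigma_t}\|_1\le\frac18$ for all but $C\tau\kappa T$ positions. By (16), Lemma 5 of Appendix I applies and gives $\mathrm{err}(\hat\sigma,\sigma)\le C\tau\kappa$.

After permuting the labels, the empirical law of $(\hat\sigma_t,a_t,b_t)$ is therefore within $C\tau\kappa$ of $\alpha_\ell\rho_\ell(a,b)$ in $\ell_1$. Lemma 4, with conditioning on $(\ell,a)$, gives the bound for the transition matrices. ∎

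## VI. Sharp Thresholds for Structured Chains

We now verify the assumptions for two families in which every chain has the uniform stationary distribution. In both, Theorem 2 and Proposition 1 meet at the same exponent. For the positive results, we take $T=n^{m+1}$, although any larger polynomial length also works.

### A. Random Regular Digraphs

Let each $P_\ell$ be the average of $d$ uniformly random $n\times n$ permutation matrices, all drawn independently. Thus, each chain is the simple random walk on its own random $d$-regular digraph.

**Theorem 5.** *Fix $\beta,\gamma\in(0,1)$, and let $d=\lceil n^\beta\rceil$ and $k=\lceil n^\gamma\rceil$. With probability $1-o(1)$ over the digraphs, the following hold.*

- *(a) If $\beta+\gamma<1$, then Algorithm 1 runs in polynomial time and, with probability at least $1-1/T$, has error $n^{-\Omega(1)}$ for all schedules simultaneously.*
- *(b) If $\beta+\gamma>1$ and $T/k\to\infty$, then under the uniform random schedule every estimator has expected error at least $(\beta+\gamma-1)/\gamma-o(1)$, even if it knows the digraphs.*

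*Proof.* Each entry of $dP_\ell$ is binomial with mean at most one. It exceeds $\log n$ with probability at most $1/\lceil\log n\rceil!$. So, with probability $1-o(1)$, all entries of all $P_\ell$ are at most $(\log n)/d$. Then $\bar I\le\log(n/d)+\log\log n$, and Proposition 1 gives part (b).

For part (a), put $\epsilon=\min\{\beta,1-\beta-\gamma\}$, $B=n^{\epsilon/2}$, and $\lambda=4\sqrt{(\log n)/d}$. Then $m$ is bounded. Since $p_1\ge1/d$, Assumption 2(a) holds surely for large $n$.

We use the matrix Bernstein inequality [21, Theorem 1.6]. It implies that a sum of $d$ independent centered $n\times n$ matrices, each of norm at most one, has norm at least $s$ with probability at most $2n\exp(-s^2/(2d+2s/3))$. Hence, with probability $1-o(1)$, every matrix $Q_\ell=P_\ell-\frac1n\mathbf1\mathbf1^\top$ has norm at most $\lambda$.

Note that $P_\ell^j=\frac1n\mathbf1\mathbf1^\top+Q_\ell^j$. Let $j_0=\lceil3/\beta\rceil$, so that $\lambda^{j_0}\le1/n$ for large $n$. Then Assumption 1 holds with $\tau=j_0$, and $p_j\le2/n\le1/(Bd)$ for all $j\ge j_0$. For $2\le j<j_0$, the expectation over the trajectory satisfies
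$$\mathbb E\,p_j=\frac{\|P_\ell^j\|_F^2}{n}\le\frac{1+\lambda^2\|P_\ell\|_F^2}{n}\le\frac1n+\frac{\lambda^2\log n}{d}.$$
By Markov's inequality, $p_j\le1/(Bd)\le p_1/B$ for all $j\ge2$, except with probability $O(n^{-\epsilon/2}\log^2n)$. Outside this exceptional event, Assumption 2(b) holds, and Assumption 2(c) concerns only $j=1$.

Set $\Gamma(a,b)=(\ell,1)$ for the smallest $\ell$ with $P_\ell(a,b)>0$, and define $\Gamma$ arbitrarily on the other pairs. This map can fail for chain $\ell$ only on an edge that also belongs to another digraph. Given the other digraphs, the $\rho_\ell$-mass of such edges is an average of $d$ independent variables in $[0,1]$, each of mean at most $kd/n$. By Hoeffding's inequality, this mass is at most $kd/n+\lambda$ for every $\ell$, with probability $1-o(1)$.

Thus Assumption 2 holds with $\eta=O(n^{-\epsilon/2}\log^2n)$. Theorem 2 gives error $O(n^{-\epsilon/8}\log^2n)$. ∎

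### B. Shift Registers of Bounded Degree

Our assumptions also allow chains with only two possible moves from each state. Fix a prime power $d$, let $n=d^b$, and identify the alphabet with the field $\mathbb F_n$. Let
$$X^\ell_{r+1}=\theta_\ell X^\ell_r+\zeta^\ell_{r+1},$$
where the inputs $\zeta^\ell_r$ are independent and uniform on $\mathbb F_d$.

Call the multipliers *admissible* if each $\theta_\ell$ has degree $b$ over $\mathbb F_d$ and the elements $\theta_\ell^j$, for $\ell\in[k]$ and $j\in[b]$, are distinct. If $k\le n^{1-\epsilon}$ and $n$ is large, admissible multipliers can be chosen one at a time. Indeed, at most $b\sqrt n+kb^3<n$ values are excluded at each step.

**Theorem 6.** *Fix $d$ and $\epsilon>0$, and let $n\to\infty$. If $kd\le n^{1-\epsilon}$ and the multipliers are admissible, then Algorithm 1 runs in polynomial time and, with probability at least $1-1/T$, has error $n^{-\Omega(1)}$ for all schedules simultaneously. If $kd\ge n^{1+\epsilon}$ and $T/k\to\infty$, then for any multipliers of degree $b$, every estimator has expected error at least $\epsilon/(1+\epsilon)-o(1)$ under the uniform random schedule.*

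*Proof.* Let $V_{\ell,j}$ be the $\mathbb F_d$-span of $1,\theta_\ell,\dots,\theta_\ell^{j-1}$. The law $P_\ell^j(a,\cdot)$ is uniform on $\theta_\ell^ja+V_{\ell,j}$. Hence $p_j=d^{-\min\{j,b\}}$, we may take $\tau=b$, and $\bar I=\log(n/d)$. Proposition 1 gives the second assertion.

For the first assertion, take $B=n^{\epsilon/2}$, so that $m$ is bounded. Conditions (a) and (b) of Assumption 2 hold surely. Condition (c) concerns only the lags with $d^j<Bd$, which we call short. All short lags are smaller than $b$.

Let $\Gamma(a,a')$ be any pair $(\ell,j)$ with $j$ short and $a'-\theta_\ell^ja\in V_{\ell,j}$, whenever such a pair exists. For $(X^\ell_{-j},X^\ell_0)$, the true pair $(\ell,j)$ qualifies. For a different pair $(\ell',j')$ with $j'$ short, the variable $X^\ell_0-\theta_{\ell'}^{j'}X^\ell_{-j}$ equals $(\theta_\ell^j-\theta_{\ell'}^{j'})X^\ell_{-j}$ plus an independent term. By admissibility, it is uniform on $\mathbb F_n$. It therefore lies in $V_{\ell',j'}$ with probability at most $Bd/n$.

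A union bound over $j,\ell',j'$ shows that Assumption 2 holds with $\eta=kb^2Bd/n\le b^2n^{-\epsilon/2}$. Theorem 2 completes the proof. ∎

## VII. Conclusions

We showed that the substreams of many unknown Markov chains on a shared alphabet can be recovered in polynomial time from an arbitrary shuffle, once a typical transition carries $(1+\epsilon)\log k$ nats of information. For the families in Section VI, the threshold exponent is the same as for known chains, a random switch, and unlimited computation.

Some questions remain. Conditions (b) and (c) of Assumption 2 are sufficient, and we do not claim that they are necessary. Our lower bound concerns chains with a common stationary distribution. When the stationary distributions differ, less information can suffice, as the results for disjoint alphabets show [1], [2]. Finally, our stream length and running time are $n^{O(1/\epsilon)}$, and it would be interesting to know whether the exponent must grow near the threshold.

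## Appendix I: Deferred Proofs and Auxiliary Lemmas

***Proof of Lemma 1.*** The function $(z,q)\mapsto z\log(q/z)$ is jointly concave, and $q_z$ is linear in $z$. Hence $\Psi$ is concave.

In each block, all but at most $m-1$ positions of each chain start a window. Therefore,
$$T'\ge T-(m-1)k\lceil T/W\rceil\ge(1-\delta/2)T.$$
A position is the $i$th entry of at most one window, and $1/T'\le(1+\delta)/T$ when $\delta\le1$. So $z^*\in\mathcal Z$.

Finally, by (3), each coordinate marginal of $z\in\mathcal Z$ exceeds the uniform law by a total of at most $\delta$. Its $\ell_1$ distance from the uniform law is thus at most $2\delta$, which gives (5). ∎

***Proof of Lemma 2.*** A sample from any distribution on $[n]$ lands on a point of mass below $T^{-6}$ with probability at most $nT^{-6}$. Thus (i) fails with probability at most $kT(L+1)nT^{-6}\le T^{-2}$.

Each count in (ii) and (iii) has the form $\sum_{r=1}^sF(X^\ell_{r-L},\dots,X^\ell_{r+2})$ with $F\in[0,1]$. Consider its Doob martingale as the at most $3T$ relevant symbols are revealed in order.

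A given symbol appears in at most $L+3$ summands. By (1), changing it alters the conditional mean of a summand whose arguments begin $j\ge1$ steps later by at most $2\cdot2^{-\lfloor j/\tau\rfloor}$. The martingale increments are therefore at most $L+3+4\tau\le8L$ in absolute value.

By Azuma's inequality, the count differs from its mean by more than $D$ with probability at most $2\exp(-T^{0.1}/384)$. There are at most $kT(n^3+1)\le T^3$ counts. Since $T\ge B$ is large under our conventions, a union bound completes the proof. ∎

### Auxiliary Lemmas

**Lemma 4.** *Let $\mu(e,e')=\mu(e)K(e,e')$ and $\mu'(e,e')=\mu'(e)K'(e,e')$ be nonnegative measures on a finite product space, where $K$ and $K'$ are stochastic. Then*
$$\sum_e\mu(e)\|K(e,\cdot)-K'(e,\cdot)\|_1\le2\|\mu-\mu'\|_1.$$

*Proof.* We have
$$\mu(e)\big(K(e,\cdot)-K'(e,\cdot)\big)=\big(\mu(e,\cdot)-\mu'(e,\cdot)\big)+\big(\mu'(e)-\mu(e)\big)K'(e,\cdot).$$
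Take $\ell_1$ norms and sum over $e$. ∎

**Lemma 5.** *Suppose that $\|\rho_\ell-\rho_{\ell'}\|_1>\frac54$ for $\ell\ne\ell'$, and that $\|y_t-\rho_{\sigma_t}\|_1\le\frac18$ for all but $M$ positions. Then Step 4 of Algorithm 1 gives $\mathrm{err}(\hat\sigma,\sigma)\le3M/T$.*

*Proof.* Call the exceptional positions outliers and the others inliers. Inliers of the same chain are within $\frac14$ of each other, and inliers of different chains are more than $1$ apart. Hence each round labels inliers of at most one chain.

Call a round *successful* if its ball of radius $\frac14$ contains an unlabeled inlier. Such a round labels all remaining inliers of that chain, and we match the round to the chain. No chain is matched twice.

In an unsuccessful round $h$, the ball of radius $\frac14$ contains $M_h$ unlabeled positions, all of which are outliers. They are labeled in this round, so $\sum_hM_h\le M$. By the greedy choice, each chain has at most $M_h$ unlabeled inliers at the start of the round. Thus the unsuccessful rounds label at most $M$ inliers in total.

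If positions remain after round $k$, then there are as many unmatched chains as unsuccessful rounds. Pairing them shows that at most $\sum_hM_h\le M$ inliers remain unlabeled.

Extend the matching to a permutation of $[k]$. Errors can occur only at outliers, at inliers labeled in unsuccessful rounds, and at inliers left after round $k$. Each of these three groups has at most $M$ positions. ∎
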